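# Minimizing the number of tardy jobs on a single machine: which interval structures admit a pseudo-polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the non-preemptive scheduling of jobs with execution windows on a single machine. The relative order of the release and due dates is called the interval structure, and any number of jobs may share a window. We attach a width $\omega$ to every structure. Given $\omega$, the weighted number of tardy jobs can be minimized with $2^{O(\omega^2)}P^{O(\omega)}$ operations, where $P$ is the total processing time. Conversely, on any recursively enumerable class of structures of unbounded width, even feasibility has no pseudo-polynomial algorithm unless FPT = W[1]. For the weighted problem, under the Exponential Time Hypothesis, the exponent $O(\omega)$ is optimal up to a polylogarithmic factor on each such class.

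**Keywords.** Single machine scheduling, tardy jobs, dominance conditions, treewidth, pseudo-polynomial algorithms.

**Mathematics Subject Classification.** 90B35, 90C39, 68Q17.

## 1. Introduction

A set $V$ of $n$ jobs is to be processed on one machine without preemption. Job $j$ has a processing time $p_j\ge1$, an execution window $[r_j,d_j]$ and a weight $w_j\ge0$, all integral. We put $P=\sum_jp_j$ and write $C_j$ for a completion time. A selection $E\subseteq V$ is *feasible* if its jobs can all be processed within their windows. The *feasibility problem* asks whether $V$ is feasible. Problem $1|r_j|\sum w_jU_j$ asks for a feasible selection of maximum weight, and $1|r_j|\sum U_j$ is its unit-weight case.

All three problems are strongly NP-hard [8, 14]. Yet much can be learned from the relative order of the dates alone. Erschler *et al.* [7] derived from this order a dominant set of sequences, described by tops and pyramids. Briand and Ourari [2] showed that this set may lose its dominance when tops can be late, and that it keeps it when the pyramids are perfect. Their work raises a general question: which interval structures make the problem tractable?

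We answer this question for pseudo-polynomial time, when windows may be shared by any number of jobs. For every recursively enumerable class of structures, and assuming FPT ≠ W[1], each of the three problems has a pseudo-polynomial algorithm if and only if the class has bounded *width*. The width is the largest treewidth in a family of graphs drawn on the time axis. For weighted jobs, and under the Exponential Time Hypothesis (ETH), it also determines the best exponent up to a polylogarithmic factor.

Section 2 reviews the literature. Section 3 defines the width and states the results. Section 4 proves a dominance theorem, which Section 5 turns into an algorithm. Sections 6 and 7 establish the lower bounds. Section 8 treats perfect structures and some other families.

## 2. Related works

Several tractable structures are known. With equal release dates, $\sum U_j$ is minimized in polynomial time [18] and $\sum w_jU_j$ in pseudo-polynomial time [13]. Both facts extend to agreeable windows, where $r_i<r_j$ implies $d_i\le d_j$ [12, 15]. Kaul, Mnich and Molter [11] gave a pseudo-polynomial algorithm for $1|r_j|\sum w_jU_j$ with a bounded number of distinct release dates, or of distinct due dates. All these classes have bounded width. Mallem, Hanen and Munier-Kordon [16] proved that feasibility is fixed-parameter tractable in the largest number of jobs in a pyramid. That parameter limits the sharing of windows and is incomparable with ours.

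The standard obstruction is a window containing many disjoint windows, which encodes bin packing [11]. Unary bin packing is W[1]-hard in the number of bins [10], and its exponent under ETH was recently settled [3]. We shall see that this is not the only obstruction: a structure with a single top can have any width.

Our dominance theorem uses interchange arguments of the kind found in [7] and in the master sequence of Dauzère-Pérès and Sevaux [6]. Its new feature is that the distinguished windows are pairwise disjoint. Measuring two orders by the treewidth of a graph, and decomposing them into unions of few intervals, is an idea of Ahal and Rabinovich [1] from permutation pattern matching. The form of our classification follows the theorems of Grohe [9] and Marx [17] on constraint satisfaction. Our encoding of vectors by processing times is in the style of [10].

## 3. The width of an interval structure

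**Definition 3.1.** An *interval structure* is a finite non-empty set $\mathcal W$ of windows $W=[r(W),d(W)]$ with $r(W)<d(W)$. An instance *fits* $\mathcal W$ if there is a strictly increasing map $\phi$ from the endpoints of $\mathcal W$ to the integers such that the window of every job is $[\phi(r(W)),\phi(d(W))]$ for some $W\in\mathcal W$.

Thus only the order of the endpoints matters, and a window may be used by any number of jobs, including none. We say that $W$ *encloses* $W'$ if $r(W)<r(W')$ and $d(W')<d(W)$. A *top* is a window that encloses no other. Its *pyramid* is the set of windows enclosing it.

**Definition 3.2.** A *frame* is a sequence $F=(z_0,t_1,z_1,\dots,t_m,z_m)$ with $m\ge1$ and
$$z_{i-1}<r(t_i)<d(t_i)<z_i\qquad(1\le i\le m).$$
The *pivots* $t_i$ are windows of $\mathcal W$. The *valleys* $z_i$ are real numbers that are not endpoints, and all endpoints lie between $z_0$ and $z_m$. *Zone* $i$ is $[z_{i-1},z_i]$. Its *left flank* is $(z_{i-1},r(t_i))$ and its *right flank* is $(d(t_i),z_i)$.

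Given a frame, we associate two points with each window $W$:

- $\rho(W)$ is $r(W)$ if this point lies in a left flank, and otherwise the first valley after $r(W)$;
- $\delta(W)$ is $d(W)$ if this point lies in a right flank, and otherwise the last valley before $d(W)$.

Let $Q(W)$ consist of $\rho(W)$, $\delta(W)$ and the valleys $z$ with $\rho(W)\le z\le\delta(W)$. Call $W$ *wide* if it encloses a pivot. Three facts follow directly from the definitions.

- $\rho$ is a non-decreasing function of $r(W)$, and $\delta$ is a non-decreasing function of $d(W)$. Every valley lying in $W$ belongs to $Q(W)$.
- $W$ is wide if and only if $\rho(W)<\delta(W)$. In that case $Q(W)\subseteq W$, and any two points of $Q(W)$ have a pivot between them.
- If $W$ is not wide, then $\rho(W)$ and $\delta(W)$ lie in one zone, and at least one of them is a valley.

**Definition 3.3.** The vertices of the graph $G_F$ are the endpoints and the valleys. Consecutive vertices are adjacent, forming the *time path*. For each wide window $W$, any two points of $Q(W)$ are joined by an edge, called a *link*. The *width* $\omega(\mathcal W)$ is the maximum of the treewidth $\operatorname{tw}(G_F)$ over all frames $F$.

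For illustration, take the structure of [2] with
$$r_4<r_5<r_3<r_1<d_1<d_3<r_6<d_4<r_2<d_2<d_5<d_6.$$
Use windows 1 and 2 as pivots, and put $z_1$ between $d_4$ and $r_2$. Windows 3, 4, 5 and 6 then give the cliques $\{r_3,d_3\}$, $\{r_4,d_4\}$, $\{r_5,z_1,d_5\}$ and $\{z_1,d_6\}$.

The width is 1 exactly for agreeable structures. Indeed, there is no link when no window encloses another, while an enclosed pivot creates a cycle.

We can now state the results. The length of an instance $I$ with all numbers written in unary is denoted by $\|I\|$.

**Theorem 3.4.** *Given an instance of $1|r_j|\sum w_jU_j$ and an integer $\omega\ge1$, one can compute a feasible selection with $2^{O(\omega^2)}P^{O(\omega)}$ arithmetic operations. This selection is optimal whenever the instance fits a structure of width at most $\omega$.*

**Theorem 3.5.** *Let $\mathcal C$ be a non-empty recursively enumerable class of structures, and let $\omega^*$ be the supremum of their widths. On the instances that fit a member of $\mathcal C$, the feasibility problem and $1|r_j|\sum U_j$*

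1. *are polynomial if $\omega^*=1$;*
2. *are NP-hard and pseudo-polynomial if $2\le\omega^*<\infty$;*
3. *have no pseudo-polynomial algorithm if $\omega^*=\infty$, unless FPT = W[1].*

*For $1|r_j|\sum w_jU_j$, statement 2 holds whenever $\omega^*<\infty$, and statement 3 is unchanged.*

**Theorem 3.6.** *There is an absolute constant $c$ with the following property. Assume ETH, and let $\mathcal C$ be any recursively enumerable class of unbounded width. Then, for no function $f$, can $1|r_j|\sum w_jU_j$ be solved on the instances $I$ that fit $\mathcal W\in\mathcal C$ in time $f(\mathcal W)\,\|I\|^{O(\omega/\log^c\omega)}$, where $\omega=\omega(\mathcal W)$.*

## 4. A dominance theorem for feasible selections

Fix an instance that fits $\mathcal W$, and identify $\mathcal W$ with its image under $\phi$. Let $\prec_r$ be the lexicographic order of the jobs by $(r_j,d_j,j)$, and $\prec_d$ the order by $(d_j,r_j,j)$. Given a frame, we write $\rho_j,\delta_j,Q_j$ for the data of the window of job $j$. The pair $(\rho_j,\delta_j)$ is the *type* of $j$, and it determines $Q_j$.

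A *block* is a set of consecutive jobs of a schedule. It is *loose* if the window of each of its jobs contains the whole time span of the block. A loose block can therefore be reordered at will. A block is *rigid* if its jobs have the same type and appear in the order $\prec_r$.

**Theorem 4.1.** *For every non-empty feasible selection $E$, there are a frame $F$ and a feasible schedule of $E$ partitioned into loose and rigid blocks. Each block has an anchor, which is a vertex of $G_F$, and the following conditions hold.*

1. *Anchors are non-decreasing along the schedule, and no vertex anchors more than three blocks.*
2. *If job $j$ lies in a block with anchor $a$, then either $a\in Q_j$, or $a=r(t_i)$ for some $i$ and $Q_j$ meets zone $i$.*

*Proof.* We build the schedule in rounds. At the start of round $i$, the set $R$ of remaining jobs can be feasibly scheduled from an integer time $x_{i-1}$. Moreover, its $\prec_d$-first job $f_i$ is released strictly after $x_{i-1}$. Initially $R=E$, and $x_0$ is smaller than every endpoint.

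*First step.* Among the feasible sequences of $R$ from time $x_{i-1}$, choose one with the fewest inversions with respect to $\prec_r$. Process it as early as possible. Let $A_i$ be its longest $\prec_r$-increasing prefix and $t_i$ the last job of $A_i$. We also write $t_i$ for the window of this job. If $A_i=R$, the construction ends.

Otherwise the next job $e_i$ satisfies $e_i\prec_rt_i$, so it starts when $t_i$ ends. Exchanging these two jobs removes an inversion and respects the release dates. It must therefore make $t_i$ late, that is,
$$C_{e_i}>d(t_i).\tag{4.1}$$
Hence $d_{e_i}>d(t_i)$, and since $e_i\prec_rt_i$, the window of $e_i$ encloses $t_i$. By (4.1), every job of $R\setminus A_i$ is due after $d(t_i)\ge d_{f_i}$. Thus $f_i\in A_i$ in all cases, and
$$r(t_i)\ge r_{f_i}>x_{i-1}.\tag{4.2}$$
We fix the execution times of $A_i$ and $e_i$.

*Second step.* Put $x=C_{e_i}$. As long as the $\prec_d$-first remaining job $f$ has $r_f\le x$, start it at $x$ and increase $x$ by $p_f$. This preserves feasibility: the remaining jobs that preceded $f$ are delayed by $p_f$, and they still end by the former completion time of $f$. Let $B_i$ be the sequence of jobs so placed, and $x_i$ the final value of $x$. If jobs remain, round $i+1$ can begin.

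Let $m$ be the number of rounds. Put $z_i=x_i+\frac12$ for $0\le i<m$, and take $z_m$ beyond all endpoints. By (4.1) and (4.2), this defines a frame.

For $i<m$, the jobs of $B_i$ due after $z_i$ form a suffix of $B_i$. We reorder this suffix by $\prec_r$. Release order minimizes the makespan, so the suffix can still end by $x_i$, and all its jobs remain on time.

Round $i$ now splits into the following blocks, in order. Empty blocks are ignored.

- The jobs of $A_i$ released before $z_{i-1}$ precede $f_i$ and are due no earlier than $f_i$. They form a loose block with anchor $z_{i-1}$.
- For each point $a$ of the left flank, the jobs of $A_i$ with $r_j=a$ form two blocks with anchor $a$. Those with $d_j\le d(t_i)$ form a rigid block of type $(a,z_{i-1})$. The others form a loose block.
- The jobs of $A_i$ with $r_j=r(t_i)$ have $d_j\le d(t_i)$ and form a rigid block of type $(z_i,z_{i-1})$. Job $e_i$ forms another rigid block. Both have anchor $r(t_i)$.
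- For each point $a$ of the right flank, the jobs of $B_i$ with $d_j=a$ form two blocks with anchor $a$. Those with $r_j<r(t_i)$ form a loose block. The others form a rigid block of type $(z_i,a)$.
- The jobs of $B_i$ due after $z_i$ form two blocks with anchor $z_i$. Those with $r_j<r(t_i)$ form a loose block. The others satisfy $r(t_i)\le r_j<z_i<d_j\le d_{f_{i+1}}\le d(t_{i+1})$, so they form a rigid block of type $(z_i,z_i)$.

Both conditions can be read from this list. For $e_i$, condition 2 holds because its window encloses $t_i$. □

## 5. A dynamic program for the $1|r_j|\sum w_jU_j$ problem

The frame of Theorem 4.1 depends on the unknown optimal selection. The algorithm avoids searching for it by using states that suit all frames at once.

Put $q=60(\omega+1)$. A set of jobs is *simple* if it is a union of sets $I_a\cap J_b$, where the $I_a$ partition $V$ into at most $q$ intervals of $\prec_r$, and the $J_b$ partition $V$ into at most $q$ intervals of $\prec_d$. A *time set* is a union of at most $q$ intervals $[s,s')$ with ends in
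$$\Lambda=\{r_j+x: j\in V,\ x=0,\dots,P\}.$$

For a non-empty simple set $X$ and a time set $T$, define $\operatorname{val}(X,T)$ as follows. If $X=\{j\}$, it is $w_j$ when $T\cap[r_j,d_j)$ contains an interval of length $p_j$, and $0$ otherwise. If $|X|\ge2$, then
$$\operatorname{val}(X,T)=\max\big(\operatorname{val}(X_1,T_1)+\operatorname{val}(X_2,T_2)\big).\tag{5.1}$$
The maximum is over partitions of $X$ into non-empty simple sets $X_1,X_2$, and over disjoint time sets $T_1,T_2\subseteq T$. An empty maximum is $0$. The algorithm returns a selection attaining $\max_T\operatorname{val}(V,T)$.

*Proof of Theorem 3.4.* There are at most $2^{q^2}(n+1)^{2q}$ simple sets and $(|\Lambda|+1)^{2q}$ time sets. Since $n\le P$, the running time follows. By induction, $\operatorname{val}(X,T)$ is the weight of a subset of $X$ that can be feasibly scheduled within $T$. It remains to show that the optimum is reached.

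Let $E\ne\emptyset$ be an optimal selection, and apply Theorem 4.1. Take a tree decomposition of $G_F$ of width at most $\omega$. Add $z_{i-1}$ and $z_i$ to every bag containing an interior vertex of zone $i$. The interior of a zone is connected and adjacent to both its valleys, so this is still a tree decomposition. Its bags have size at most $3(\omega+1)$. By the facts of Section 3, each $Q_j$ with $j\in V$ lies in a bag.

For each type, attach a new leaf with a copy of such a bag. Root the tree, and make it binary by duplicating bags. Below the leaf of each type, hang a binary tree whose leaves are the jobs of that type, in the order $\prec_r$.

Reorder every loose block according to the left-to-right order of the leaves. Rigid blocks already follow this order. Process the resulting sequence as early as possible, so that all start and completion times lie in $\Lambda$.

Let $X$ be the set of jobs below a node. It is an interval in the order of the leaves, so it meets each block in consecutive jobs. We claim that $X$ is simple, and that $X\cap E$ consists of at most $q$ runs of consecutive jobs of the schedule.

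For a vertex set $K$, call a block *$K$-critical* if its anchor lies in $K$, or is $r(t_i)$ for a zone $i$ that meets $K$. There are at most $9|K|$ such blocks.

Suppose first that the node lies strictly below the leaf of a type, whose set $Q_j$ we call $K$. Then $X$ is the intersection of an interval of $\prec_r$ and an interval of $\prec_d$. By condition 2 of Theorem 4.1, it meets only $K$-critical blocks. The claim follows.

Suppose next that the node has a bag $K$. Deleting $K$ splits the time path into at most $|K|+1$ pieces. Each piece either occurs only in bags below the node, or occurs in none of them. So if $Q_j$ meets a piece, that piece determines whether $j\in X$.

In particular, membership in $X$ is determined when $\rho_j$ or $\delta_j$ lies in a given piece. It is also determined when both are given points of $K$, since they then specify the type. As $\rho$ and $\delta$ are monotone, $X$ is simple, with at most $2|K|+1$ intervals in each order.

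In a block that is not $K$-critical, every $Q_j$ meets the piece containing the anchor. This piece decides whether the whole block lies in $X$ or outside it. Anchors are monotone, so the non-critical blocks form at most $10|K|+1$ groups of consecutive blocks anchored in a common piece. Hence $X\cap E$ has at most $19|K|+1\le q$ runs, which proves the claim.

Let $T_X$ be the union of the time spans of the maximal runs of $X\cap E$. It is a time set. The time sets of two siblings are disjoint and contained in that of their parent. Ignoring nodes with no job below them, induction with (5.1) gives $\operatorname{val}(X,T_X)\ge\sum_{j\in X\cap E}w_j$. At the root, $X=V$. □

## 6. Scheduling instances that encode circulations

We now show that a prescribed structure can simulate flows along the edges of its graph. In this section, $f$ denotes various computable functions.

We first dispose of ties.

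**Lemma 6.1.** *Consider an $n$-job instance obtained as in Definition 3.1 from a map $\phi$ that is only non-decreasing. Some instance that fits $\mathcal W$ has the same feasible sequences, and its numbers are larger by a factor $O(n|\mathcal W|)$.*

*Proof.* Rank the endpoints from $1$ to $\Delta$, and put $K=(n+1)\Delta$. Use the map $K\phi(e)+\operatorname{rank}(e)$ and the processing times $Kp_j-\Delta$. A sequence is feasible if and only if $r_a+p_a+\dots+p_b-d_b\le0$ for each of its contiguous subsequences $a,\dots,b$. The change multiplies this integer by $K$ and adds a number in $(-K,0)$. So the inequality holds after the change exactly when it held before. □

Fix a structure of width $\omega\ge2$. Among the frames with $\operatorname{tw}(G_F)=\omega$, fix one with the fewest pivots. The *slots* are the vertices of $G_F$ other than $z_0$ and the endpoints lying in pivots. Let $H$ be the subgraph induced by the slots other than $z_m$.

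**Lemma 6.2.** *For each $1\le i<m$, some window $W_i$ encloses both $t_i$ and $t_{i+1}$. Every pivot is enclosed by a window, and $\operatorname{tw}(H)\ge(\omega-2)/3$.*

*Proof.* If $W_i$ does not exist, no link passes over $z_i$. Then $z_i$ is a cut vertex, and one of its two sides, say the left, has treewidth $\omega$. In the graph of the frame $(z_0,t_1,\dots,t_i,z_m)$, contract all vertices beyond the point $z_i$ into one. The result contains that left side, contradicting the minimality of $m$. So $W_i$ exists. When $m=1$, the pivot is enclosed because $\omega\ge2$.

The vertices of $H$ in zone $i$ form two paths, one on each side of $t_i$. A window enclosing $t_i$ supplies a link between them, so they induce a connected subgraph. In a tree decomposition of $H$, add the slot just left of $t_i$ to every bag meeting zone $i$. Bag sizes at most triple, and the two slots next to each pivot now share a bag. Inserting a path between each such pair and adding the pendant vertices $z_0,z_m$ gives $G_F$. Thus $\omega\le3\operatorname{tw}(H)+2$. □

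A *gap* is a pair of consecutive slots. The gap containing $t_i$ is *wall* $i$, and the last gap is wall $m+1$. The walls divide the slots into *bins* $0,\dots,m+1$, the last of which is $\{z_m\}$. Any other gap $x$ lies in one zone. It is a *release gap*, with $\varepsilon_x=1$, if it is left of the pivot. Otherwise it is a *due gap*, with $\varepsilon_x=-1$. The edges of $H$ are the links and the gaps that are not walls.

An *arc* $g$ comes with a wide window $W$. It is either a link within $Q(W)$, directed from left to right, or a *ground arc* from a point of $Q(W)$ to $z_m$. Its tail is in a bin $\alpha_g$ and its head in a bin $\beta_g>\alpha_g$.

A *system* is a non-empty family of arcs, each with a finite non-empty list $Y_g$. For a choice of values $y_g\in Y_g$, let $\Phi(x)$ be the sum of the $y_g$ over the arcs passing over gap $x$. We use two kinds of systems.

- In a *scalar system*, the values are integers, and each gap $x$ other than a wall has an integer tolerance $\tau_x\ge0$. A solution has $\Phi(x)=0$ at the walls and $\varepsilon_x\Phi(x)\ge-\tau_x$ elsewhere.
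- In a *vector system*, the values lie in $\{-N,\dots,N\}^D$. Each gap has a level $\ell(x)\in\{0,\dots,D\}$, and walls have level $D$. In a solution, the first $\ell(x)$ coordinates of $\Phi(x)$ vanish for every $x$.

**Lemma 6.3.** *Consider a scalar system with $\gamma$ arcs whose values and tolerances are at most $Z\ge1$ in absolute value. In time $f(\mathcal W,\gamma)Z^{O(1)}$, one can write in unary an instance that fits $\mathcal W$, together with a threshold. The system has a solution if and only if the weight of some feasible selection reaches the threshold. If there are no ground arcs, this is equivalent to the feasibility of all the jobs.*

*Proof.* For each $1\le i<m$, add two *padding arcs* from $z_i$ to $\delta(W_i)$, with window $W_i$ and list $\{0\}$. Number all arcs $g=1,\dots,\gamma$, updating $\gamma$. Put
$$n_0=2\sum_g|Y_g|,\qquad\theta=\gamma(m+1)^2+1,\qquad M=2n_0Z\theta^\gamma+1,$$
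$$\pi_g=M^4+\beta_gM^3+\beta_g^2M^2+\theta^gM.$$

*Jobs.* For each $y\in Y_g$, create two jobs of length $\pi_g+y$ with the window of $g$. Let $S_g$ be the total length of the jobs of $g$. Create also a unit job for each pivot.

For a gap $x$, let $T_x$ be the sum of three terms:

- the number of pivots entirely left of $x$;
- the $S_g$ of the arcs entirely left of $x$;
- the $\pi_g$ of the arcs passing over $x$.

These numbers are non-decreasing from left to right. Let $T^*$ be the last of them.

A choice $(y_g)$ defines a *canonical assignment*: one job of length $\pi_g+y_g$ goes to the tail of $g$, and the other jobs of $g$ go to its head. The total length assigned left of $x$, pivots included, is then
$$T_x+\Phi(x).\tag{6.1}$$

*Dates.* Let $x'$ be wall $i$. Put $\phi(r(t_i))=T_{x'}$, and map the other endpoints in $t_i$ to $T_{x'}+1$. For an endpoint $a$ in the left or right flank of zone $i$, put respectively
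$$\phi(a)=\max\big(0,\max_x(T_x-\tau_x)\big),\qquad\phi(a)=\min\big(T^*,\min_x(T_x+\tau_x)\big).$$
In the first formula, $x$ runs over the release gaps of the zone left of $a$. In the second, it runs over the due gaps of the zone right of $a$.

The map $\phi$ is non-decreasing within each zone. Let $x^-$ and $x^+$ be the gaps on either side of $z_i$, for $1\le i<m$. Then
$$\phi\le T_{x^-}+Z\text{ on zone }i,\qquad\phi\ge T_{x^+}-Z\text{ on zone }i+1.\tag{6.2}$$
The padding arcs give $T_{x^+}-T_{x^-}\ge2M^4$, so $\phi$ is non-decreasing everywhere. By Lemma 6.1, it suffices to analyze this instance.

*Weights.* A job of a ground arc has weight $p_j$. Every other job has weight $p_j+1$. The threshold is $T^*$ plus the number of these other jobs. It is reached exactly when all of them are on time and the machine is never idle in $[0,T^*]$. Without ground arcs, the total length is $T^*$, so this just says that all jobs are on time.

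*From a solution to a schedule.* Use the canonical assignment and reject the jobs assigned to $z_m$. Process the slots and pivots from left to right, without idle time. In slot $z_i$, put one of the two padding jobs with tail $z_i$ first and the other last. By (6.1), each pivot job runs exactly in its window, and the schedule ends at $T^*$.

Consider a job with window $W$ in a slot of $Q(W)$. If $r(W)$ is in a left flank, the job starts no earlier than $T_x+\Phi(x)\ge T_x-\tau_x$ for every release gap $x$ left of $r(W)$. Its release date is respected.

Otherwise $\rho(W)=z_i$ for some $1\le i<m$, and $W\ne W_i$. The job then follows the first padding job of $z_i$. That job ends no earlier than $T_{x^-}-\gamma Z+M^4\ge T_{x^-}+Z$, so (6.2) applies. Due dates are checked symmetrically, using the last padding job.

*From a schedule to a solution.* Suppose the threshold is reached. The pivot jobs divide $[0,T^*]$ into $m+1$ periods, which we identify with bins $0,\dots,m$. The rejected jobs form bin $m+1$. The load of each bin is prescribed.

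Let $n_{gb}$ count the jobs of arc $g$ in bin $b$. Let $n^*_{gb}$ be the canonical count, which is $1$ for $b=\alpha_g$, is $2|Y_g|-1$ for $b=\beta_g$, and is $0$ otherwise. Put $\Delta_{gb}=n_{gb}-n^*_{gb}$. The prescribed load gives
$$\Big|\sum_g\Delta_{gb}\pi_g\Big|\le2n_0Z<M.$$
This sum is a multiple of $M$, so it vanishes. Its four coefficients of powers of $M$ are less than $M$ in absolute value, so they vanish too:
$$\sum_g\Delta_{gb}=\sum_g\Delta_{gb}\beta_g=\sum_g\Delta_{gb}\beta_g^2=\sum_g\Delta_{gb}\theta^g=0.\tag{6.3}$$
The first three equations imply
$$\sum_{g,b}n_{gb}(\beta_g-b)^2=\sum_g(\beta_g-\alpha_g)^2<\theta.$$
Hence fewer than $\theta$ jobs lie outside the bin of their head, and $|\Delta_{gb}|<\theta$ for all $g,b$. The last equation of (6.3) now forces $\Delta_{gb}=0$.

So each arc has exactly one job in bin $\alpha_g$, which defines $y_g$. Every job lies in the bin of its canonical slot. By (6.1), $\Phi$ vanishes at the walls.

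Let $x$ be a release gap in zone $i$, and let $x'$ be wall $i$. The slots between them lie in the left flank. A job canonically assigned to such a slot $a$ is released at $\phi(a)$. All these jobs therefore run in $[T_x-\tau_x,T_{x'}]$. Their total length is $T_{x'}-T_x-\Phi(x)$, so $\Phi(x)\ge-\tau_x$.

For a due gap $x$, the jobs assigned between $x'$ and $x$ likewise run in $[T_{x'}+1,T_x+\tau_x]$. Their total length is $T_x+\Phi(x)-T_{x'}-1$, so $\Phi(x)\le\tau_x$.

Finally, $n_0=O(\gamma Z)$, which gives the size bound. □

Release and due dates supply only inequalities. The next lemma makes them tight by recording their total slack in a low-order digit, which the walls force to be zero.

**Lemma 6.4.** *A vector system with $\gamma$ arcs can be transformed, in time $f(\mathcal W,\gamma,D)N^{O(D)}$, into an equivalent scalar system with at most $\gamma+3m$ arcs and with $Z\le f(\mathcal W,\gamma,D)N^{O(D)}$. The new system has ground arcs only if the original one does.*

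*Proof.* Put $B=4\gamma N+1$. For a vector $y$, write $\langle y\rangle_\ell=\sum_{k\le\ell}y_kB^{D-k}$, and put $\Psi(x)=\langle\Phi(x)\rangle_{\ell(x)}$. The coordinates of $\Phi(x)$ are less than $B$ in absolute value. So the vector system asks that $\Psi(x)=0$ for all $x$.

Let $\mu_g\ge1$ be the number of walls over which $g$ passes. Define the integer
$$c_g(y)=\frac{(m+1)!}{\mu_g}\sum_x\varepsilon_x\langle y\rangle_{\ell(x)},$$
where $x$ runs over the other gaps over which $g$ passes. Let $\Gamma_i$ be the sum of the $c_g(y_g)$ over the arcs passing over wall $i$. Then
$$\sum_i\Gamma_i=(m+1)!\sum_{x\text{ not a wall}}\varepsilon_x\Psi(x).\tag{6.4}$$
Let $\bar c\ge1$ be an integer bounding every $|c_g(y)|$. Put $\bar u=(m+1)\gamma\bar c$ and $L=8(\gamma+3m)\bar u$. Replace each $y\in Y_g$ by
$$L^3\langle y\rangle_D+L^2c_g(y),$$
and put $\tau_x=L^3B^{D-\ell(x)}/2$.

Let $m'=m+1$ if there are ground arcs, and $m'=m$ otherwise. In the latter case no arc passes over the last wall. For each $1\le i<m'$, choose slots $a,b,e$ in bins $i-1,i,i+1$ that are pairwise joined by possible arcs. If $i<m$, take $z_i$ and its two neighbors in $Q(W_i)$. If $i=m$, take a link between bins $m-1$ and $m$, together with $z_m$.

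Add the arcs $ab$, $be$ and $ae$, called triangle $i$. With $\lambda_i=L^{i\bmod2}$, their lists consist respectively of the values
$$(\lambda_i+L^2)u,\qquad(\lambda_i-L^2)u,\qquad-\lambda_iu\qquad(u\in\mathbb Z,\ |u|\le\bar u).$$

Write $\Phi'$ for the sums of the scalar system. In $\Phi'(x)$, the coefficients of $L^2$, $L$ and $1$ are at most $L/8$ in absolute value. So the equation at a wall splits into four equations, one for each power of $L$.

The coefficient of $L^3$ gives $\Psi=0$ at the wall. Only triangles $i-1$ and $i$ pass over wall $i$, and their indices have different parities. The coefficients of $L$ and $1$ therefore say that the three arcs of each triangle $i$ use the same parameter $u_i$. The coefficients of $L^2$ then say that
$$\Gamma_i+u_i-u_{i-1}=0\quad(1\le i\le m'),\qquad u_0=u_{m'}=0.$$
These equations can be solved with $|u_i|\le\bar u$ exactly when (6.4) is zero.

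At any other gap, $L^3\Psi(x)$ is a multiple of $2\tau_x$, and
$$|\Phi'(x)-L^3\Psi(x)|<L^3\,\frac{B^{D-\ell(x)}-1}{4}+\frac{L^3}{4}<\tau_x.$$
Thus $\varepsilon_x\Phi'(x)\ge-\tau_x$ holds exactly when $\varepsilon_x\Psi(x)\ge0$.

The scalar system therefore asks that $\Psi$ vanish at the walls, and that the remaining numbers $\varepsilon_x\Psi(x)$ be non-negative with sum zero. This is the condition $\Psi\equiv0$. The size bounds follow from the definitions of $B$ and $L$. □

## 7. Lower bounds for classes of unbounded width

Sending $-\Phi(x)$ from left to right along each gap $x$ is the unique way of completing the arc values to a circulation. A solution of a vector system is thus a $\mathbb Z^D$-valued circulation in which each arc carries a value from its list, and each gap $x$ carries zero in its first $\ell(x)$ coordinates.

We use three published results.

- For every planar graph $J$, all graphs of sufficiently large treewidth contain $J$ as a minor [19]. If $J$ has maximum degree 3, they then contain a subdivision of $J$.
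- For some constant $c_0$, every graph of treewidth $k\ge2$ contains a subdivision of a graph with maximum degree at most 3, $O(k^4)$ vertices and treewidth $\Omega(k/\log^{c_0}k)$ [4, Theorem 1.1].
- Assume ETH, and let $\mathcal J$ be a class of graphs of unbounded treewidth. No algorithm for binary constraint satisfaction runs in time $f(J)s^{o(k/\log k)}$ on all instances of size $s$ whose constraint graph $J$ is in $\mathcal J$, where $k=\operatorname{tw}(J)$ and $f$ is arbitrary [17].

*Proof of Theorem 3.5.* Statement 1 is the algorithm of [12]. The pseudo-polynomial bounds follow from Theorem 3.4.

With weights, a single window encodes Knapsack. If $\omega^*\ge2$, some window $W$ encloses a window $t$, and the usual reduction from Partition [14] applies. Given items of total size $2S$, map $W$ to $[0,2S+1]$ and $t$ to $[S,S+1]$. Give the items window $W$, and put a unit job in $t$. In both reductions, extend $\phi$ monotonically and apply Lemma 6.1.

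For statement 3, we reduce $k$-Clique, which is W[1]-hard [5], to feasibility. Consider the square grid with $k\times k$ inner faces. Choose a planar graph $J_0$ of maximum degree 3 that has this grid as a minor. Form $J$ by replacing each edge $uv$ of $J_0$ with a new triangle $abe$ and the edges $ua$ and $bv$. The graph $J$ is planar and has maximum degree 3.

Enumerate $\mathcal C$ until reaching a structure whose graph $H$ contains a subdivision of $J$. This happens by Lemma 6.2 and [19], after a time depending only on $k$.

The gaps form a forest, so each subdivided triangle contains a link. In each triangle, keep an $a$–$b$ route containing a link. This gives a subdivision of $J_0$ with a link on every subdivided edge. Consequently, $H$ contains disjoint trees, one for each grid vertex, such that each grid edge is represented by a link between the corresponding trees.

Let the input graph have $\nu$ vertices. We use the standard grid formulation of Clique [5]. Face $(a,b)$ must receive a pair of vertices, which are equal if $a=b$ and adjacent otherwise. Neighboring faces in a row must agree on the first vertex, and neighboring faces in a column on the second. Such an assignment exists exactly when there is a $k$-clique. Encode pairs by integers from $1$ to $\nu^2$.

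Take $D=4$ and $N=4\nu^2$, and index the coordinates by pairs of parities. Let face $(a,b)$ send its value clockwise around its boundary, in coordinate $(a\bmod2,b\bmod2)$. The list of a link representing a grid edge consists of the vectors produced in this way by admissible, mutually consistent values of its one or two inner faces.

Links in the trees receive the full list $\{-N,\dots,N\}^4$. Gaps in the trees have level $0$, and all other gaps have level $4$. There are no other arcs.

Contracting the trees turns a solution into a circulation on the grid. Conversely, a grid circulation with values in the lists extends over the trees with entries bounded by $N$. Each coordinate is supported on vertex-disjoint face boundaries, so conservation says that it is constant around each of them. The solutions therefore correspond to the valid assignments.

There are no ground arcs. Lemmas 6.4 and 6.3 give an equivalent feasibility instance of unary size $f(k)\nu^{O(1)}$, for a computable $f$. A pseudo-polynomial algorithm would make Clique fixed-parameter tractable. The two optimization problems contain feasibility. □

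Passing to a grid can lose a polynomial factor in the treewidth. Ground arcs avoid this loss, and they are the reason that weights appear in Theorem 3.6.

*Proof of Theorem 3.6.* Let $\mathcal W\in\mathcal C$ have large width $\omega$. By Lemma 6.2 and [4], $H$ contains a subdivision of a graph $J$ with maximum degree 3, $O(\omega^4)$ vertices and treewidth $\Omega(\omega/\log^{c_0}\omega)$. We may assume that $J$ is simple and cubic. Indeed, deleting parallel edges and vertices of degree at most 1, and suppressing vertices of degree 2, preserves any treewidth of at least 3. Every branch vertex is then incident with a link, so it can be the tail of a ground arc.

Call an edge of $J$ *plain* if its path in $H$ consists only of gaps. The plain edges form vertex-disjoint paths in $J$. Color the other edges properly with colors $1,\dots,5$. On each path of plain edges, give the $i$-th edge color $6+e$, where $2^e$ is the largest power of 2 dividing $i$. Between two edges of equal color on such a path, there is an edge of larger color. The whole coloring is proper and uses $D=O(\log\omega)$ colors.

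Consider a binary constraint satisfaction instance on $J$ with domain $\{1,\dots,N\}$. Orient $J$ arbitrarily, and build a vector system as follows.

- On the path of an edge of color $\ell$, every gap has level $\ell-1$. Every link on this path is an arc, whose list consists of the vectors of $\{-N,\dots,N\}^D$ supported on coordinate $\ell$.
- All other gaps have level $D$.
- Each branch vertex $v$ has one ground arc. To form a vector of its list, choose a value $\xi$ for $v$. For each edge $e$ entering $v$, choose a value $\xi_e$ for its other end that is compatible with $\xi$. Put $\xi$ in the coordinates given by the colors of the leaving edges, $-\xi_e$ in the coordinate given by the color of $e$, and zero elsewhere.

If a list is empty, the instance has no solution and we are done.

Fix a coordinate $\ell$. In a solution, its flow is constant along each subdivided edge. It can be non-zero only on edges of color $\ell$ and on plain edges of smaller color. By the choice of colors, each component of this subgraph of $J$ contains at most one edge of color $\ell$. Only the ends of that edge send flow to the ground in coordinate $\ell$. Their two ground values must therefore be opposite.

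Conversely, if these two values are opposite for every edge, routing each of them along its own edge gives a solution. The vector system is thus solvable exactly when the constraints are satisfiable.

Lemmas 6.4 and 6.3 yield a weighted instance that fits $\mathcal W$ and has unary size $f(\mathcal W)N^{O(\log\omega)}$. Put $c=c_0+3$. An algorithm of the kind excluded by the theorem would solve the constraints with exponent
$$O\big(\omega/\log^{c_0+2}\omega\big)=o\big(\operatorname{tw}(J)/\log\operatorname{tw}(J)\big).$$
The graphs $J$ so obtained have unbounded treewidth. Given one of them, a suitable $\mathcal W$ and a subdivision can be found by enumeration, in time depending only on $J$. This contradicts [17]. □

## 8. Perfect and other particular structures

Let $\kappa$ be the largest number of pairwise disjoint windows enclosed in one window. Taking these as pivots produces a clique on $\kappa+1$ vertices, so $\omega\ge\kappa$.

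**Proposition 8.1.** *If every pyramid is totally ordered by inclusion, then $\kappa\le\omega\le\kappa+1$. This applies to the perfect structures of [2] and to laminar structures.*

*Proof.* If $\kappa=0$, then $\omega=1$. Otherwise fix a frame, and call $[\rho(W),\delta(W)]$ the *span* of a wide window $W$. Two windows whose spans share an interior point enclose a common pivot. They then lie in a common pyramid, so they are nested, and so are their spans.

The time path together with the links $\rho(W)\delta(W)$ is therefore outerplanar and has treewidth at most 2. Every cycle of $G_F$ lies within a maximal span. Such a span has at most $\kappa-1$ interior valleys, and each remaining link in it is incident with one of them. Adding these valleys to every bag gives treewidth at most $\kappa+1$. □

For these structures, the exponent in Theorem 3.4 is thus $O(\kappa+1)$. It does not depend on the depth of nesting, the total number of tops or the number of distinct dates.

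**Proposition 8.2.** *If the windows of each pyramid have at most $k$ distinct release dates, then $\omega\le k+\kappa+1$. The same holds for due dates.*

*Proof.* Consider an edge of the time path in zone $i$. A link passing over it comes from a window enclosing $t_i$, and all such windows lie in one pyramid. The left end of the link is therefore one of at most $k$ release dates, or a valley $z_a$ with $i-\kappa\le a<i$. So at most $k+\kappa+1$ vertices left of the edge have a neighbor right of it. This bounds the pathwidth of $G_F$. The case of due dates is symmetric. □

With $r_\#$ distinct release dates in total, both $k$ and $\kappa$ are at most $r_\#$. Proposition 8.2 thus extends the pseudo-polynomial case of [11] from a global bound to local ones.

A small number of tops is not sufficient. Take the window $[-1,1]$ and all windows $[-a,b]$ with integers $2\le a,b\le k+1$. This structure has one top, and its links form $K_{k,k}$. By Theorem 3.5, unless FPT = W[1], feasibility has no pseudo-polynomial algorithm even when there is a single top and all windows share a point.

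## Conclusion

When windows can be shared freely, and assuming FPT ≠ W[1], the width separates the recursively enumerable classes of interval structures that admit a pseudo-polynomial algorithm from those that do not. The boundary is the same for feasibility, for the number of tardy jobs and for their total weight.

Two questions remain open. The nearly tight exponent of Theorem 3.6 is proved only for weighted jobs, and we do not know whether it holds for feasibility on every class. We also do not know how to compute or approximate the width efficiently. The dynamic program needs only an upper bound on it, such as those of Section 8.
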